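# A Square-Root Limit on Reordering the Ambulance Offload Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuk and Kirszenblat computed the ambulance waiting-time distribution at an emergency department whose offload zone gives its $M$ places to eligible patients in order of arrival. This work asks how far that distribution can be improved by allocating the places differently, while every patient reaches a bed at the same time as before. Suppose that eligible patients arrive in a Poisson stream and are admitted in order, at times that do not anticipate later eligible arrivals. It is shown that no allocation rule, even one that knows the future, can divide the expected number of ambulances missing a time target by more than an explicit factor $G_M=\sqrt{2M/\pi}+O(1)$. An example satisfying these assumptions achieves a factor of at least $G_M-2$. For the Markovian priority model itself, an algebraic expression determines the best factor up to absolute constants for all stable parameter values, and this factor reaches order $\sqrt M$. It is found exactly in the large-zone and heavy-traffic limits. In the heavy-traffic limit, with a zone as large as the mean eligible queue, the 90th percentile of the wait of eligible vehicles can be cut by about 70%, and no more, with no change in the offload delay rate.

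## 1. Introduction

An ambulance that reaches a full emergency department (ED) is out of service until somebody else takes charge of its patient. The resulting line of vehicles is known as the ramp. An offload zone shortens it by providing $M$ staffed places where suitable patients can wait for a bed without their crews. Li et al. [2] survey the problem, and Tanveer et al. [3] give recent evidence from Victoria.

Almehdawe et al. [4] modelled offload delay by a Markovian network. Laan et al. [5] studied how the benefit of a zone depends on the priority that its occupants receive for beds. The closest work is that of Zuk and Kirszenblat [1], who obtained the queue-length and waiting-time distributions of the ramp in a non-preemptive priority model. Their measures of performance include the offload delay rate, which is proportional to the mean ramp length, and the 90th percentile of the vehicle waiting time. They identify the zone with the first $M$ positions in the queue of eligible patients.

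The zone could, however, hold any $M$ of those patients without altering anybody's admission time. Such a change cannot shorten the ramp, but it redistributes the delay among vehicles, and so changes the fraction that miss a time target. We determine how large this effect can be.

For a fixed target, the allocation problem is one of scheduling intervals on $M$ machines. Its greedy solution is known [6, 7], and the accompanying min–max relation is an instance of Greene's theorem [8]. The contribution here is the probabilistic evaluation of the optimum. For Poisson intervals of equal length, Borst and Bradonjić [9] observe that it is given by Erlang's loss formula. Our intervals are generated by a queue, so their lengths are random and strongly dependent. The greedy rule is also a form of first-fit storage allocation, which Coffman and co-authors [10, 11] studied with the different aim of estimating wasted space. Favouring customers who can still meet a target is a familiar device in ordinary queues; see Legros [12]. We know of no earlier bound on the gain available from reordering an offload zone.

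Throughout, admission times are held fixed, and a patient who enters the zone stays there until admitted. The square-root bound allows arbitrary treatment times and time-varying arrival rates. The finer results require the steady-state Markovian model.

Section 2 sets out the model and Section 3 the optimal rule. Section 4 proves the square-root bound and constructs an example that nearly attains it. Section 5 bounds the optimum from both sides in the Markovian model. Section 6 extracts limits and percentiles, and Section 7 concludes. Three appendices contain supporting calculations.

## 2. Queueing Model

We use the model of [1]. The ED has $N$ beds, and treatment times are exponential with a common rate $\mu$. There are three non-preemptive priority levels, each with Poisson arrivals and first-in, first-out (FIFO) admission. We set $N\mu=1$, so that the arrival rates equal the traffic intensities $r_{\rm hi},r_{\rm med},r_{\rm lo}$. Their sum is $r<1$, and $r_{\rm med}>0$.

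A fraction $p>0$ of the intermediate-priority patients come by ambulance, and the remaining fraction $q=1-p$ walk in. Only the former may use the zone, and we call them *eligible*. Write $h=r_{\rm hi}$, $\sigma=h+r_{\rm med}$, and

$$
\lambda=pr_{\rm med},\qquad \rho=\frac{r_{\rm med}}{1-h},\qquad \overline W=\frac1{(1-h)(1-\sigma)},\qquad \ell=\lambda\overline W. \tag{1}
$$

An eligible patient obtains a bed at once with the no-wait probability $P_{\rm NW}$ of the M/M/$N$ queue of intensity $r$. Otherwise the wait has mean $\overline W$. The integral representation of Davis [13], in the form given in [1, Section 5.1], says that this conditional wait is exponential with a random rate $\Gamma$. Put

$$\gamma_0=r_{\rm med}(1-\sigma)/\sigma,\qquad \gamma_\pm=(1\pm\sqrt h)^2 .$$

The law of $\Gamma$ has an atom of mass $(\sigma^2-h)^+/(\sigma r_{\rm med})$ at $\gamma_0$, together with the density

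$$
\frac{1-\sigma}{2\pi\sigma}\cdot\frac{\sqrt{(\gamma-\gamma_-)(\gamma_+-\gamma)}}{\gamma(\gamma-\gamma_0)},\qquad \gamma_-<\gamma<\gamma_+ . \tag{2}
$$

The least point of its support is $\eta=\gamma_0$ if $\sigma^2>h$, and $\eta=\gamma_-$ otherwise.

Number the eligible patients in order of arrival. Patient $i$ arrives at time $a_i$ and is admitted at time $d_i\ge a_i$, where the $d_i$ are non-decreasing. An *offload rule* chooses times $o_i\in[a_i,d_i]$ such that no instant lies in more than $M\ge1$ of the intervals $[o_i,d_i)$. The vehicle waits for a time $o_i-a_i$. A rule may leave places empty and may use the entire future. The rule of [1], which we call *FIFO offload*, is $o_i=\max(a_i,d_{i-M})$.

Fix a target $\tau\ge0$, and let $s_i=a_i+\tau$ be the deadline of patient $i$. The patient is *late* if $o_i>s_i$, and *on time* otherwise. The survival function $\bar F(\tau)$ of a rule is the long-run fraction of late patients, taken as a lower limit if necessary.

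Define

$$
C_i=\{j\ge i:s_j<d_i\},\qquad K_j=\{i\le j:d_i>s_j\},\qquad n_i=|C_i| . \tag{3}
$$

Under FIFO offload, patient $j$ is late exactly when $|K_j|>M$, or equivalently when $n_{j-M}>M$.

Let the index $0$ denote a typical patient in steady state. Later eligible arrivals do not affect $d_0$. Hence, given $\Gamma$ and $d_0>s_0$, the variable $n_0$ is geometric on $\{1,2,\dots\}$ with ratio $t=\lambda/(\lambda+\Gamma)$. It follows that

$$
\bar F_{\rm fifo}(\tau)=\Pr(n_0>M)=(1-P_{\rm NW})\,\mathbb E\big[e^{-\Gamma\tau}t^M\big]. \tag{4}
$$

In the notation of [1], this is $(1-P_{\rm NW})\chi\bar F^{(M)}_{\rm med}(\tau)$. Our fractions and percentiles count every eligible vehicle, including those that offload at once. High-priority vehicles are omitted, since no offload rule affects them.

## 3. Optimal Offload Rule

Call a set of patients a *clique* if their intervals $[s_i,d_i)$ have a common point. An on-time patient occupies a place throughout this interval. Therefore, under every rule, a clique $K$ contains at least $|K|-M$ late patients.

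The monotonicity of $s_i$ and $d_i$ gives the following facts.

- If $d_i\le s_i$, then $C_i$ and $K_i$ are empty. Otherwise they are cliques of consecutive patients, respectively beginning and ending with $i$.
- Every non-empty clique $K$ is contained in $C_{\min K}$.
- The last element of a non-empty $C_i$ is non-decreasing in $i$, and $n_{i+1}\ge n_i-1$.

The *deadline rule* considers each patient $j$ with $d_j>s_j$ at time $s_j$. If a place is free, the patient takes it. If not, the patient remains with the vehicle until admitted. This is the greedy rule of [6, 7], specialized to our intervals. We include the short proof of its optimality because the construction is needed later.

Apply the rule to patients $1,\dots,n$, and let $j$ be the last late patient. The $M$ occupants of the zone at time $s_j$ are precisely the on-time members of $K_j$. Thus $K_j$ contains exactly $|K_j|-M$ late patients. Repeat with the last late patient preceding all of $K_j$, and continue until none remains.

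This produces a family $\mathcal K$ of disjoint cliques, each of size greater than $M$, such that the number of late patients is

$$
B_n^{\rm opt}=\sum_{K\in\mathcal K}(|K|-M). \tag{5}
$$

Every rule has at least this many late patients, so the deadline rule is optimal on each sample path. We write $\bar F_{\rm opt}(\tau)$ for its late fraction, and study the ratio

$$R=\bar F_{\rm opt}(\tau)/\bar F_{\rm fifo}(\tau).$$

## 4. Square-Root Bound

This section uses only the following assumptions, which resemble those of the distributional form of Little's law [14].

**(A1)** Eligible arrivals form a Poisson process whose cumulative intensity $\Lambda$ is deterministic, continuous and unbounded.

**(A2)** The $d_i$ are non-decreasing. Given $\mathcal F_i$, the information in $a_1,\dots,a_i$ and $d_1,\dots,d_i$, the eligible arrivals after $a_i$ are still Poisson with the same intensity.

Under the admission discipline of [1], deleting all eligible patients after $i$ does not change $d_i$. So (A2) holds for arbitrary treatment times and arbitrary streams of other patients, provided these are independent of the eligible arrival times. Daily cycles and periods of overload are allowed.

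We compare FIFO offload with the deadline rule. Unless stated otherwise, lateness and occupancy refer to the deadline rule. A late patient $i$ has $|K_i|>M$, and so is also late under FIFO offload. Let $b_1\le\dots\le b_M$ be the admission times of the occupants that $i$ finds at time $s_i$, and put $b_{M+1}=d_i$. Let $H_i$ count the indices $k\in\{1,\dots,M\}$ for which

$$
b_k\le s_{i+k}<b_{k+1}. \tag{6}
$$

We claim that these pairs $(i,k)$ correspond one-to-one, through $j=i+k$, with the patients who are late under FIFO offload only.

Let $j$ be such a patient, and suppose that $j$ finds $f\ge1$ free places. The set $K_j\setminus\{j\}$ has at least $M$ members, of whom $M-f$ are on time. It therefore has at least $f$ late members. Assign $j$ to the $f$-th of these, counting backwards. Call that patient $i$, and put $k=j-i$.

Of the $k-1$ patients strictly between $i$ and $j$, exactly $f-1$ are late, so $k-f$ are in the zone at time $s_j$. The number of occupants at that time who precede $i$ is then

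$$(M-f)-(k-f)=M-k.$$

Hence $k\le M$, and exactly $k$ of the occupants found by $i$ have been admitted. Since also $s_j<d_i$, condition (6) holds.

Conversely, let $i$ be late, suppose that (6) holds, and put $j=i+k$. Then $K_j$ contains $i,\dots,j$ and $M-k$ earlier occupants, so $j$ is late under FIFO offload. If $f-1$ of the patients strictly between $i$ and $j$ are late, the same count shows that $j$ finds $f$ free places. So $j$ is on time and is assigned to $i$. This proves the claim.

Writing $B_n^{\rm fifo}$ for the number of patients among the first $n$ who are late under FIFO offload, we obtain

$$
B_n^{\rm fifo}\le\sum_{i\le n,\ i\text{ late}}(1+H_i)\le B_{n+M}^{\rm fifo}. \tag{7}
$$

It remains to bound the mean of $H_i$. Put $\varphi_k(x)=e^{-x}x^k/k!$, with $\varphi_0(0)=1$. The lateness of $i$ and the times $b_k$ are determined by $\mathcal F_i$. Given $\mathcal F_i$, the variable $\Lambda(a_{i+k})-\Lambda(a_i)$ has density $\varphi_{k-1}$. Condition (6) confines it to an interval, and the intervals for different $k$ have disjoint interiors. Thus, for a late patient $i$,

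$$
\mathbb E[H_i\mid\mathcal F_i]\le\int_0^\infty\max_{0\le k<M}\varphi_k(x)\,dx .
$$

For fixed $x$, the sequence $\varphi_k(x)$ is unimodal in $k$, so the integrand equals

$$\varphi_0+\sum_{k=1}^{M-1}(\varphi_k-\varphi_{k-1})^+ .$$

Now $\varphi_k-\varphi_{k-1}=-\varphi_k'$, which is positive exactly when $x>k$. The integral is therefore $\sum_{k=0}^{M-1}\varphi_k(k)$. Combining this with (7), the optimality of the deadline rule, and Stirling's bound $\varphi_k(k)\le(2\pi k)^{-1/2}$ proves the following result.

**Theorem 1.** *Assume (A1) and (A2). For every target $\tau\ge0$, every $n$ and every offload rule, the number $B_n$ of late patients among the first $n$ satisfies*

$$
\mathbb EB_n\ge\frac{\mathbb EB_n^{\rm fifo}}{G_M},\qquad G_M\equiv1+\sum_{k=0}^{M-1}\frac{k^ke^{-k}}{k!}\le2+\sqrt{\frac{2M}{\pi}} . \tag{8}
$$

*In particular, $R\ge1/G_M$ in the model of Section 2.*

Stirling's formula also gives $G_M=\sqrt{2M/\pi}+O(1)$. Some randomness in the arrivals is essential. If $a_i=i$ and $d_i=s_i+M+\frac12$, then FIFO offload makes all but the first $M$ patients late, whereas the deadline rule makes only one in $M+1$ late.

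### 4.1. Extremal Example

Let the arrivals be Poisson with unit rate. Construct the admission times together with the deadline rule, starting from $d_0=0$. If patient $j$ finds a free place at time $s_j$, set $d_j=\max(d_{j-1},s_j)+1$. Otherwise set $d_j=d_{j-1}$. In the second case $d_j>s_j$, so the patient is late. Each $d_j$ is a function of $a_1,\dots,a_j$, and (A1) and (A2) hold.

The on-time patients form an M/D/1 queue of capacity $M$. This queue regenerates, so the long-run late fractions exist, and they are positive. A late patient $i$ finds

$$b_k=s_i+u+k-1,\qquad k=1,\dots,M,$$

for some $u\in(0,1]$. Since $\varphi_{k-1}$ decreases on $[k-1,\infty)$, the conditional probability of (6) for $k<M$ is

$$
\int_{u+k-1}^{u+k}\varphi_{k-1}(x)\,dx\ \ge\ \varphi_{k-1}(k+1)=\frac{k}{k+1}\,\varphi_{k+1}(k+1).
$$

The right-hand inequality in (7) now gives

$$
\frac1R\ge1+\sum_{m=2}^M\Big(1-\frac1m\Big)\varphi_m(m)\ge G_M-1-\sum_{m=1}^\infty\frac{m^{m-1}e^{-m}}{m!}.
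$$

The last series is the total mass of the critical Borel distribution, and equals $1$.

**Theorem 2.** *For every $M\ge1$ and $\tau\ge0$, there is a system satisfying (A1) and (A2) in which $G_M-2\le1/R\le G_M$.*

Thus the constant $\sqrt{2/\pi}$ is the best possible under these assumptions. The example is not the Markovian model, to which we now return.

## 5. Ambulance Waiting Time

In the model of Section 2, the epochs at which the ED empties divide the patients into independent, identically distributed blocks of finite mean size. No clique meets two blocks. By the renewal-reward theorem, an inequality between sums over each block yields the same inequality between expectations for a typical patient.

Let $\langle\cdot\rangle$ denote expectation conditional on $n_0>M$. By (4), this weights the law of $\Gamma$ by $e^{-\Gamma\tau}t^M$. Given $t$, the excess $n_0-M$ is then geometric on $\{1,2,\dots\}$ with ratio $t$. Define

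$$
D(t)=1-\rho+\rho q(1-t),\qquad v=2\rho\Big(q+\frac p{1-h}\Big),
$$

and

$$
\delta=\langle D(t)\rangle,\qquad \kappa=\Big\langle1-\frac M{n_0}\Big\rangle,\qquad \varepsilon=\sqrt{v/M}. \tag{9}
$$

These quantities can be evaluated directly from the law of $\Gamma$. We also write $\psi(n)=(1-M/n)^+$, with $\psi(0)=0$, so that $\mathbb E\psi(n_0)=\kappa\bar F_{\rm fifo}$.

Appendix A shows that, given $t$ and $n_0=k\ge2$,

$$
n_j=n_{j-1}-1+\xi_j,\qquad j=1,\dots,k-1, \tag{10}
$$

where the $\xi_j$ are independent, identically distributed non-negative integers with mean $1-D(t)$ and variance at most $v$.

For such variables, with partial sums $\Xi_j$, Takács's ballot theorem [15] states that

$$\Pr(\Xi_j<j\text{ for }j=1,\dots,l)=\mathbb E(1-\Xi_l/l)^+ .$$

Any variable $Z$ with non-negative mean satisfies $\mathbb EZ\le\mathbb EZ^+\le\mathbb EZ+\frac12\sqrt{\operatorname{Var}Z}$. Consequently, for $1\le l\le k-1$,

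$$
D(t)\le\Pr(n_1,\dots,n_l<k\mid t,\,n_0=k)\le D(t)+\tfrac12\sqrt{v/l}. \tag{11}
$$

### 5.1. Disjoint Cliques

Call $i$ a *peak* if $n_i>M$ and $n_j<n_i$ for every other $j\in C_i$. By (11) with $l=k-1$, a typical patient is a peak with probability at least $\delta\bar F_{\rm fifo}$.

List the peaks of a block in order. Start a new run whenever a peak lies outside the clique $C_i$ of the preceding peak $i$. Within a run, the values $n_i$ strictly decrease and exceed $M$. A run beginning at $i$ therefore has at most $n_i-M$ peaks. The cliques $C_i$ of the first peaks of different runs are disjoint, because the last element of $C_i$ is non-decreasing in $i$. Hence there are at least as many late patients as peaks, and

$$
R\ge\delta . \tag{12}
$$

A second family comes from the Vitali covering argument. Among the $C_i$ in a block with $n_i>M$, select a largest one, remove it and all that meet it, and repeat. If $C_j$ is removed when $C_i$ is selected, then $n_j\le n_i$ and $|j-i|<n_i$. The values $\psi(n_j)$ removed at this step sum to at most $2n_i\psi(n_i)=2(n_i-M)$. The selected cliques are disjoint, so

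$$
R\ge\kappa/2 . \tag{13}
$$

### 5.2. Largest Cliques

Let $\omega_j$ be the size of the largest clique containing $j$, or zero if there is none. Then $\omega_j\ge n_j$, and a positive $\omega_j$ equals $\max\{n_i:j\in C_i\}$. We claim that

$$
\mathbb E\,\frac{(n_0-M)^+}{\omega_0}\le\bar F_{\rm opt}\le\mathbb E\,\psi(\omega_0), \tag{14}
$$

where $0/0=0$. The upper bound follows from (5), since

$$|K|-M=\sum_{j\in K}\psi(|K|)\le\sum_{j\in K}\psi(\omega_j).$$

For the lower bound, let each patient $i$ give weight $1/\omega_i$ to every late member of $C_i$. There are at least $(n_i-M)^+$ such members. A late patient $j$ receives total weight $\sum_{i\in K_j}1/\omega_i$, which is at most $1$ because $K_j$ is a clique. This proves (14).

To compare $\omega_0$ with $n_0$, put $g_k=\Pr(n_0<k\le\omega_0)$. Suppose that $n_j<k\le\omega_j$. Then $j\in C_{i'}$ for some $i'<j$ with $n_{i'}\ge k$. Let $i$ be the last index before $j$ with $n_i\ge k$. The sequence falls by at most one at each step, so $n_i=k$. Also $d_i\ge d_{i'}>s_j$, so $j\in C_i$ and $j-i\le k-1$.

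Stationarity, (11), and the inequality $\sum_{l=1}^{k-1}l^{-1/2}\le2\sqrt{k-1}$ now give, for $k>M$,

$$
g_k\le\sum_{l=1}^{k-1}\Pr(n_0=k;\ n_1,\dots,n_l<k)\le(k-1)\,\mathbb E\big[(D(t)+\varepsilon)\mathbf 1_{\{n_0=k\}}\big]. \tag{15}
$$

For the right side of (14), it follows that

$$
\mathbb E\psi(\omega_0)-\mathbb E\psi(n_0)=\sum_{k>M}\frac{M}{k(k-1)}\,g_k\le(\delta+\varepsilon)\bar F_{\rm fifo}.
$$

For the left side, note that when $n_0>M$,

$$
\psi(n_0)-\frac{n_0-M}{\omega_0}=\sum_{k=n_0+1}^{\omega_0}\frac{n_0-M}{k(k-1)}\le\sum_{k=n_0+1}^{\omega_0}\frac{\psi(k)}{k-1}.
$$

By (15), the left side of (14) therefore falls short of $\kappa\bar F_{\rm fifo}$ by at most

$$\big\langle\psi(n_0)(D(t)+\varepsilon)\big\rangle\,\bar F_{\rm fifo}.$$

Given $n_0>M$, the conditional mean of $\psi(n_0)$ increases with $t$, while $D(t)$ is non-increasing. Chebyshev's inequality for oppositely ordered functions bounds the bracket by $\kappa(\delta+\varepsilon)$. Together with (12) and (13), this proves the following result.

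**Theorem 3.** *In the model of Section 2, for every $M\ge1$ and $\tau\ge0$,*

$$
\max\big\{\delta,\ \kappa/2,\ \kappa(1-\delta-\varepsilon)\big\}\le R\le\kappa+\delta+\varepsilon . \tag{16}
$$

## 6. Results

Appendix B reduces Theorem 3 to an expression in the model inputs.

**Corollary 1.** *In the model of Section 2, for every $M\ge1$ and $\tau\ge0$,*

$$
\frac{R_0}{20}\le R\le5R_0,\qquad R_0\equiv1-\rho+\frac{\rho q}{1+\ell}+\frac{1+\ell}{M+1+\ell}. \tag{17}
$$

A large gain is thus possible exactly when $\rho$ is close to one and $1\ll\ell\ll M$. If $h$ and $p$ are fixed and $\rho=1-M^{-1/2}$, then $\ell$ has order $\sqrt M$, and so does $1/R$. The order in Theorem 1 is therefore attained within the Markovian model. For example, when $h=0$, $p=1$ and $M\ge2$, we have $t=\rho$, $\delta=M^{-1/2}$, $\kappa\le M^{-1/2}$ and $v\le2$. Then (16) gives $1/R\ge\sqrt M/(2+\sqrt2)$.

Next, keep the traffic parameters and $\tau$ fixed, and let $M\to\infty$. The weight $t^M$ concentrates the law of $\Gamma$ at $\eta$. Also $\varepsilon\to0$ and $\kappa\le(1+\lambda/\eta)/M\to0$, so the two sides of (16) meet. For finite $M$, the inequality $\Gamma\ge\eta$ bounds $\delta$ below by its limit.

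**Corollary 2.** *In the model of Section 2, for every $M\ge1$ and $\tau\ge0$,*

$$
R\ge R_\infty\equiv1-\rho+\frac{\rho q\eta}{\lambda+\eta}. \tag{18}
$$

*Moreover, $R\to R_\infty$ as $M\to\infty$ with all other parameters fixed.*

The standard test case of [1] has $h\approx0.4222$, $r_{\rm med}\approx0.4961$ and $p\approx0.4255$. At its zone size $M=6$, Theorem 1 limits the gain to $G_6\approx3.23$. As the zone grows, the optimal gain tends to $1/R_\infty\approx4.41$.

The deadline rule leaves places empty while vehicles wait, which can increase the offload delay rate. The *full-zone rule* avoids this by filling a place as soon as it can. It chooses the longest-waiting ramped eligible patient whose deadline has not passed. If there is none, it chooses the longest-waiting ramped eligible patient. At every instant, the ramp then has the same length as under FIFO offload, so all the queue-length results of [1] are preserved.

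By *heavy traffic* we mean that $N$, $h$ and $p$ are fixed, $r<1$, and

$$
\rho\to1,\qquad M/\ell\to m\in(0,\infty),\qquad \tau/\overline W\to x\in[0,\infty).
$$

Then $P_{\rm NW}\to0$ and $\varepsilon\to0$. Appendix B shows that $\delta\to0$ and that $\Gamma\overline W\to1$ in probability. Hence $(d_0-a_0)/\overline W$ converges in law to a unit exponential variable $Z$, and $n_0/\ell$ converges in law to $(Z-x)^+$. By (16), $\bar F_{\rm opt}$ has the same limit as $\mathbb E\psi(n_0)$, namely

$$
e^{-x}\int_m^\infty\Big(1-\frac mz\Big)e^{-z}\,dz=e^{-x}E_2(m),\qquad E_2(m)\equiv\int_1^\infty\frac{e^{-mu}}{u^2}\,du .
$$

Appendix C shows that the full-zone rule has this limit too when $x>0$.

**Corollary 3.** *In heavy traffic,*

$$
\bar F_{\rm fifo}(\tau)\to e^{-x-m},\qquad \bar F_{\rm opt}(\tau)\to e^{-x}E_2(m). \tag{19}
$$

*For $x>0$, the full-zone rule attains the second limit with no change in the offload delay rate.*

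Both limits are continuous and strictly decreasing in $x$, so they can be inverted. In units of $\overline W$, the 90th percentile under FIFO offload tends to $(\ln10-m)^+$. The least 90th percentile over all rules tends to $(\ln[10E_2(m)])^+$. Table 1 gives some values.

**Table 1. Heavy-Traffic Limits for Eligible Vehicles**

| Zone size $m$ | Ratio $R$ | 90th percentile, FIFO offload | Least possible 90th percentile |
|:-:|:-:|:-:|:-:|
| 0.25 | 0.665 | 2.05 | 1.64 |
| 0.5 | 0.539 | 1.80 | 1.18 |
| 1 | 0.404 | 1.30 | 0.40 |
| 1.5 | 0.328 | 0.80 | 0 |
| 2 | 0.277 | 0.30 | 0 |

At $m=1$, the percentile falls by about 70%. FIFO offload needs $m\ge\ln10\approx2.30$ to make the scaled percentile vanish. The best rule needs only $E_2(m)\le0.1$, for which the threshold is $m\approx1.27$. This is a saving of about 45% of the places.

## 7. Conclusions

With Poisson arrivals and ordered, non-anticipating admissions, reordering an offload zone can reduce the frequency of missed targets by a factor of at most $\sqrt{2M/\pi}+O(1)$. Under these assumptions, the bound is sharp to within an additive constant. In the Markovian model of [1], the best factor has been determined up to absolute constants for all parameters, and exactly in two limits.

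The full-zone rule recovers no ambulance time, since the delay removed from some vehicles is passed to others. A large improvement in the 90th percentile therefore need not indicate any improvement in ambulance availability. This is a reason to report the offload delay rate alongside it.

For the Markovian model alone, the best constant multiplying $\sqrt M$ remains undetermined. The results above place it between $1/(2+\sqrt2)$ and $\sqrt{2/\pi}$. It would also be useful to find the exact optimum at moderate loads among rules that never leave a place empty while an eligible vehicle waits.

## Appendix A. Independent Increments

We prove (10). Generate treatment completions from a unit-rate Poisson process of potential completions, all of which are realized while the ED is full. For a delayed patient $0$, draw $\Gamma$ from its conditional law given $d_0-a_0$, independently of everything else. The following three objects are then mutually independent:

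1. the pair $(d_0-a_0,\Gamma)$;
2. the intermediate-priority arrivals after $a_0$, timed from $a_0$;
3. the high-priority arrivals and potential completions after $d_0$, timed from $d_0$.

Indeed, the arrivals in item 2 do not affect $d_0$, and the strong Markov property applies at $d_0$.

Given $\Gamma$ and $d_0>s_0$, the interval $(a_0,d_0-\tau)$ has an exponential length of rate $\Gamma$. The eligible patients arriving in it are the other members of $C_0$. Let $U_j$ count all intermediate-priority arrivals in $(a_{j-1},a_j]$, and put $w=qr_{\rm med}/(r_{\rm med}+\Gamma)$. Competition among the three rates $\lambda$, $qr_{\rm med}$ and $\Gamma$ gives the conditional probability

$$
\Pr(n_0=k,\ U_1=u_1,\dots,U_{k-1}=u_{k-1})=(1-t)t^{k-1}\prod_{j=1}^{k-1}(1-w)w^{u_j-1}.
$$

So, given $t$ and $n_0=k$, the variables $U_1,\dots,U_{k-1}$ are independent and geometric. Their mean is $\nu=1/(1-w)=1+qt/p$, and their variance is $\nu(\nu-1)$.

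Just after $d_0$, the ED is full and no high-priority patient is waiting. While intermediate-priority patients remain, their admissions are separated by independent M/M/1 busy periods with arrival rate $h$ and service rate $1$. These are determined by item 3, and have mean $1/(1-h)$ and variance $(1+h)/(1-h)^3$. Patients $1,\dots,k-1$ have already arrived by time $d_0$. Hence $d_j-d_{j-1}$ is a sum of $U_j$ such busy periods for $1\le j\le k-1$.

Let $\xi_j$ count the eligible arrivals in $[d_{j-1}-\tau,d_j-\tau)$. Then (10) follows from (3). These intervals are disjoint and lie after $d_0-\tau$, where the eligible arrivals form a fresh Poisson process. The $\xi_j$ are therefore conditionally independent and identically distributed. Since $\lambda/(1-h)=p\rho$, their mean is

$$\bar\xi=p\rho\nu=\rho(p+qt)=1-D(t)\le\rho .$$

Their variance is

$$
\bar\xi+(p\rho)^2\nu\Big(\frac{1+h}{1-h}+\nu-1\Big)=\bar\xi+\bar\xi^{\,2}+\frac{2p\rho h}{1-h}\,\bar\xi\le2\rho\Big(1+\frac{ph}{1-h}\Big)=v .
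$$

## Appendix B. Algebraic Estimates

We first show that

$$
\max(\rho,\tfrac14)\le\eta\overline W\le1 . \tag{20}
$$

The upper bound holds because $\overline W=\mathbb E[1/\Gamma]$. Since $\gamma_0=1+h-\sigma-h/\sigma\le\gamma_-$, we always have $\eta\overline W\ge\gamma_0\overline W=\rho/\sigma\ge\rho$. If $\sigma^2>h$, then

$$\eta\overline W=\frac{1-h/\sigma}{1-h}\ge\frac1{1+\sqrt h}\ge\frac12 .$$

Otherwise $\eta\overline W\ge(1-\sqrt h)^2/(1-h)^2\ge\frac14$. This proves (20).

In particular, the non-negative variable $1-\eta/\Gamma$ has mean at most $1-\rho$. Together with (20), this shows that $\Gamma\overline W\to1$ in probability as $\rho\to1$.

Write $R_0=\delta_0+\kappa_0$, where

$$
\delta_0=1-\rho+\frac{\rho q}{1+\ell},\qquad \kappa_0=\frac{1+\ell}{M+1+\ell}.
$$

The weight $e^{-\Gamma\tau}t^M$ decreases with $\Gamma$, so $\langle1/\Gamma\rangle\ge\overline W$. By (20),

$$
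\frac1{1+4\ell}\le1-t=\frac{\Gamma-\eta}{\lambda+\Gamma}+\frac{\eta}{\lambda+\Gamma}\le1-\frac\eta\Gamma+\frac1{1+\ell}.
$$

Thus $\langle1-t\rangle\le1-\rho+1/(1+\ell)$, and

$$
\delta_0/4\le\delta\le2\delta_0 . \tag{21}
$$

This also shows that $\delta\to0$ in heavy traffic.

Put $Y=n_0-M$ and $y=\langle Y\rangle=1+\lambda\langle1/\Gamma\rangle$. Then $1+\ell\le y\le1+4\ell$, and

$$\langle Y^2\rangle\le2\langle(1-t)^{-2}\rangle\le2(1+4\ell)y\le8y^2 .$$

We have $\kappa=\langle Y/(M+Y)\rangle$. Jensen's inequality gives $\kappa\le y/(M+y)$. The Cauchy–Schwarz inequality gives $y^2\le\kappa\langle Y(M+Y)\rangle$, so $\kappa\ge y/(M+8y)$. Hence

$$
\kappa_0/8\le\kappa\le4\kappa_0 . \tag{22}
$$

By (16), (21) and (22), $\delta_0\le4R$ and $\kappa_0\le16R$. This is the lower bound in (17).

For the upper bound, if $M<1+\ell$, then $R\le1\le2\kappa_0$. Suppose instead that $M\ge1+\ell$. Since

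$$v=2[\rho q+(1-\rho)\ell]\le2(1+\ell)\delta_0,$$

we have $\varepsilon^2\le4\delta_0\kappa_0$, and so $\varepsilon\le\delta_0+\kappa_0$. Then (16) gives $R\le3\delta_0+5\kappa_0\le5R_0$.

## Appendix C. Full-Zone Rule

Here lateness refers to the full-zone rule. Call a late patient who enters the zone a *filler*.

If $j$ is late, the zone is full at time $s_j$. No later arrival has entered it by then, since $j$ would have been preferred. All $M$ occupants therefore belong to $K_j$, and each is either on time or a filler. The number of late patients in $K_j$ is thus at most $|K_j|-M$ plus the number of fillers in $K_j$. Selecting disjoint cliques backwards, as in Section 3, gives

$$
\bar F_{\rm opt}(\tau)\le\bar F_{\rm full}(\tau)\le\bar F_{\rm opt}(\tau)+\Pr(0\text{ is a filler}). \tag{23}
$$

Suppose that patient $0$ is a filler and enters at time $u\in(s_0,d_0)$. Let $j\ge0$ be the last late patient with $s_j<u$. No eligible patient arriving in $(a_j,u]$ has been admitted by time $u$, because $u<d_0$. Those whose deadlines have passed are on time, by the choice of $j$. The others would be preferred to patient $0$ if they were still ramped. So all of them have entered the zone.

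They entered after $s_j$, when the zone was full, and each entry required an admission to free a place. Let $A$ and $S$ count eligible arrivals and eligible admissions, respectively. With $s=s_j$, we have shown that

$$
S(s,u]\ge A(s-\tau,u]\quad\text{for some }a_0+\tau\le s<u<d_0 . \tag{24}
$$

Arrival classes play no part in admission, so the intermediate-priority patients ahead of patient $0$ are independently eligible with probability $p$. The gaps between consecutive eligible admissions in $(a_0,d_0)$ therefore form an initial segment of a sequence of independent geometric sums of the busy periods in Appendix A. Their common law depends only on $p$ and $h$, and has mean $1/\lambda_*$, where $\lambda_*=p(1-h)$.

In heavy traffic, $\lambda\to\lambda_*$, $\overline W\to\infty$, and $(d_0-a_0)/\overline W$ is tight. The functional law of large numbers for renewal processes gives, uniformly over the pairs $s,u$ in (24),

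$$
S(s,u]\le\lambda_*(u-s)+o_P(\overline W),\qquad A(s-\tau,u]=\lambda_*(u-s+\tau)+o_P(\overline W).
$$

If $\tau/\overline W\to x>0$, the probability of (24) therefore tends to zero. By (23), the full-zone rule has the limit stated in Corollary 3.
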